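\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Tight Bounds for Frequency Estimation\\ Under Multiparty Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study frequency estimation when $N$ items from a large domain are spread over $k$ parties, who must satisfy $\eps$-multiparty differential privacy and may send $O(B)$ bits in total. Huang, Qiu, Yi and Cormode solved the one-shot problem up to polylogarithmic factors when $\eps=O(1)$. We solve it up to absolute constant factors in error and communication, for every $\eps>0$, every $B\ge k$ and every failure probability $\beta$ below a constant. The optimal error depends on the two constraints only through $a=\min\{\eps/2,B/N\}$. For $a\le1$ it is $\Theta(\min\{N,(\sqrt{k\ln(1/\beta)}+\ln(1/\beta))/a\})$. It is attained by a one-way protocol based on a new unbiased sketch, and the lower bound allows arbitrary interaction. We also settle, up to polylogarithmic factors, the high privacy regime of the streaming problem, which they left open. The cost is smaller than theirs by a factor of up to $1/\eps$, but it is not determined by the stricter constraint alone.
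\end{abstract}

\section{Introduction}
Suppose that $k$ organizations each keep a collection of records, and that an aggregator whom they do not trust wants to know how often a given value occurs overall. The question may be asked once about fixed data, or repeatedly while new records arrive. In either case accuracy is limited in two ways: the messages must hide every single record, and they must be short. Huang, Qiu, Yi and Cormode~\cite{HQYC} showed that for fixed data and $\eps=O(1)$, only the stricter limit matters, up to polylogarithmic factors. The main result of this paper is the constant-factor form of this principle, at every privacy level and every high confidence level. Our second result shows that the principle fails for streams, and gives the trade-off that replaces it.

\subsection{Problem Formulation}
\subsubsection{Multiparty Differential Privacy}
Party $i\in[k]$ holds a multiset $\mathcal D_i$ of $n_i\ge1$ items from a domain of size $u$. The sizes $n_i$ are public, and $N=\sum_i n_i$.

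\begin{definition}[\cite{BNO,HQYC}]
A protocol is \emph{$\eps$-multiparty differentially private} ($\eps$-MDP) if the following holds for every $i$. Replacing one item of $\mathcal D_i$ changes the probability of any event in the joint view of the aggregator and all other parties by a factor of at most $e^\eps$.
\end{definition}

The case $n_1=\dots=n_k=1$ is local differential privacy (LDP). Our protocols use public randomness and send messages only from the parties to the aggregator. Our lower bounds hold for interactive \emph{blackboard} protocols, in which everyone sees every message. Communication always means expected communication on the worst input.

\subsubsection{Frequency Estimation}
Let $x_{i,j}$ be the number of copies of item $j$ at party $i$, and let $y_j=\sum_i x_{i,j}$. The aggregator must be able to produce an estimate $\tilde y_j$ for any $j$. As in~\cite{HQYC}, the error bound must hold with probability $1-\beta$ for each input and each single query. Throughout, $\beta\le1/2$ and $L=\ln(1/\beta)$. Constants in $O,\Omega,\Theta$ are absolute, and a tilde hides factors polylogarithmic in $N/\beta$. Table~\ref{tab} compares some representative cases.

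\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\hline
Setting & Measure & Huang et al.~\cite{HQYC} & This paper\\
\hline
One-shot, $\eps\le1$, $L\le k$ & error &
$\big(\frac{N}{\sqrt ks}+\frac{\sqrt k\log(k/\beta)}{\eps}\big)\sqrt L$ &
$\big(\frac{N}{\sqrt ks}+\frac{\sqrt k}{\eps}\big)\sqrt L$\\
 & cost & $ks\log(k/\beta)$ words & $ks$ bits\\
One-shot, $2<\eps\le2\ln k$, fixed $\beta$ & error &
$\frac{\sqrt k\log k}{\eps}$ at best & $\sqrt k\,e^{-\eps/4}$ with $\eps N$ bits\\
Streaming, $\eps\le1$, error $\Delta$ & cost &
$\frac{nk^{3/2}}{\eps\Delta}$ &
$\frac{nk^{3/2}}{\Delta}+\frac{nk^2}{\eps^2\Delta^2}\min\{1,\frac k\Delta\}$\\
\hline
\end{tabular}
\caption{Upper bounds, with $s\ge1$. The one-shot rows are for arbitrary $n_i$ and omit only constants. The last row is for $n$ time steps and omits polylogarithmic factors.}
\label{tab}
\end{table}

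\subsection{Our Results and Prior Work}
\subsubsection{One-shot Protocols}
The main theorem of~\cite{HQYC} (Theorem 3.1 there) uses $O(ks\log(k/\beta))$ words to give an unbiased estimator with error
\[
O\left(\left(\frac{N}{\sqrt k\,s}+\frac{\sqrt k}{e^{\eps/(4\log(3k/\beta))}-1}\right)\sqrt L\right).
\]
The factor $\log(k/\beta)$ is the number of rows of a count sketch. It multiplies the communication and divides $\eps$, and for $\eps=\Theta(\log k)$ the resulting loss is polynomial in $k$. We show that the correct bound is
\[
\mathcal E(a,L)=\begin{cases}
\dfrac{\sqrt{kL}+L}{a}, & a\le1,\\[2ex]
\sqrt{ke^{-a}L}+\dfrac{L}{\ln(2+Le^a/k)}+\dfrac La, & a>1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $\eps>0$, $B\ge k$ and $a=\min\{\eps/2,B/N\}$.
\begin{enumerate}
\item There is a one-way $\eps$-MDP protocol with $O(B)$ bits of communication whose estimates are integers and are unbiased. For every $\beta$, each has error $O(\mathcal E(a,L))$ with probability at least $1-\beta$.
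\item Let $n_i=N/k$ for all $i$, $\beta\le c$ and $u\ge10N/\beta$. For every $\eps$-MDP blackboard protocol with at most $B/40$ bits of communication, there are an input and an item on which the error is at least $\lfloor c\min\{N,\mathcal E(a,L)\}\rfloor$ with probability greater than $\beta$.
\end{enumerate}
\end{theorem}

The two parts match, because error $N$ is trivial and an integer estimate with error below $1$ is exact.

Three later sketches come closest to part 1. Pagh and Thorup~\cite{PT} showed that the noise of a private count sketch need not grow with the number of rows. They use Gaussian noise, which does not give pure privacy, and all rows must still be sent. The ALP mechanism of Aum\"uller, Lebeda and Pagh~\cite{ALP} is pure and has per-entry error $O(1/\eps)$, but it is biased, and biases add up over the parties. Zhou, Wang, Chan, Fanti and Shi~\cite{ZWCFS} obtain the optimal $\sqrt k/\eps$ rate when each party has $n$ nonzero counts, all bounded by $1$. They use $O(n\log n)$ bits per party, plus a hash seed. They ask whether this can be reduced, and remark that it is unclear how to debias ALP. For frequency vectors with arbitrary multiplicities and $\eps\le1$, Theorem~\ref{thm:main} attains this rate without bias, using $O(1+\eps n)$ bits per party.

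Earlier lower bounds cover parts of the parameter range. These include the non-private bounds of Woodruff and Zhang~\cite{WZ} and Huang and Yi~\cite{HY} at constant confidence, and the LDP bounds of~\cite{CSS12,BS,BNS} for $\eps=O(1)$. For large $\eps$ and constant $\beta$, the LDP bounds in~\cite{HQYC} are $O(\sqrt k e^{-\eps/4}+1)$ and $\Omega(\sqrt k e^{-\eps/2})$. A special case of part 2 is that interaction cannot improve the first exponent.

\subsubsection{Streaming Protocols}
In the streaming problem each party receives one item in each of $n$ steps, and queries refer to the last $w\le n$ steps. Privacy applies to the whole execution. For $\eps\le1$ and error $\Delta\ge\tilde\Theta(\sqrt k/\eps)$, the protocol of~\cite{HQYC} sends $\tilde O(nk^{3/2}/(\eps\Delta))$ words. Its optimality for $\eps=o(1)$ was left open. We show that for such $\Delta$, up to a small multiple of $w\sqrt k$, the optimal cost is $\tilde\Theta(Q)$, where
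\begin{equation}\label{eq:Q}
Q=\frac{nk^{3/2}}{\Delta}+\frac{nk^2}{\eps^2\Delta^2}\min\Big\{1,\frac k\Delta\Big\}.
\end{equation}
The first term is the cost without privacy. For example, let $\eps=k^{-1/4}$. At $\Delta=k$ the cost drops from $\tilde O(nk^{3/4})$ to $\tilde\Theta(n\sqrt k)$. At $\Delta=\tilde\Theta(k^{3/4})$ it is $\tilde\Theta(nk)$, although privacy alone permits this error and $\tilde O(nk^{3/4})$ words suffice without privacy.

\paragraph{Scope.} Our results concern error and communication. The sketch uses fully random public permutations, and a query scans the whole sketch. We do not match the time, space or randomness bounds of~\cite{HQYC}. The streaming estimator has a bias, included in its error bound, when $\Delta\ge8k$. We have not optimized constants or run experiments.

\subsection{Other Related Work}
With one item per party, Feldman, Nelson, Nguyen and Talwar~\cite{FNNT} give efficient protocols with optimal $\ell_2$ error, Pan~\cite{Pan} optimizes the worst-case variance of the count-mean sketch, and Canonne and Gentle~\cite{CG} study $\ell_\infty$ error for large $\eps$.\footnote{In our normalization, Theorem 3 in the September 2024 arXiv version of~\cite{CG} states an error of $\tilde O(k^{1/4})$ for $\eps=\frac12\ln k$ and $u=k^2$. Our lower bound is $\Omega(k^{3/8})$ there, so that statement cannot hold for all inputs. We do not use it.} With a trusted curator, private summaries of streams are studied in~\cite{LT,EMM}. These works do not treat communication among parties that hold many items each.

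\section{Preliminaries}

\subsection{Differential Privacy and Transcripts}
For $\alpha>1$, the distribution $\mathrm{Geom}(\alpha)$ gives mass $\frac{\alpha-1}{\alpha+1}\alpha^{-|l|}$ to each integer $l$~\cite{GRS}. A shift by one changes every mass by a factor of at most $\alpha$. The mean absolute value is $2\alpha/(\alpha^2-1)$.

Let $\Pi$ be the transcript of a blackboard protocol, together with the public coins and the aggregator's coins. Every $\tilde y_j$ is a function of $\Pi$. We use discrete notation; for continuous coins, condition on them. The lower bounds use only the following standard facts about $\Pi$ (see~\cite{BJKS,CSS12}).
\begin{itemize}
\item[(T1)] $\Pr[\Pi=\pi\mid\mathcal D]=\prod_i q_i(\pi,\mathcal D_i)$ for some nonnegative functions $q_i$. Hence inputs that are independent across parties remain so given $\Pi$.
\item[(T2)] Under $\eps$-MDP, replacing $h$ items of $\mathcal D_i$ changes $q_i(\pi,\mathcal D_i)$ by a factor of at most $e^{h\eps}$, for every $\pi$ that can occur.
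\item[(T3)] For any input distribution, $I(\mathcal D;\Pi)$ is at most the communication in bits.
\end{itemize}
We measure information in nats. Recall also that $\sum_l I(J_l;\Pi)\le I(J_1,J_2,\dots;\Pi)$ for independent $J_l$.

\subsection{Concentration Bounds}
Both parts of Theorem~\ref{thm:main} will be proved in terms of the tail exponent
\[
\Lambda(a,d)=\begin{cases}
\min\{ad,\ a^2d^2/k\}, & a\le1,\\
\min\{ad,\ d\ln(1+de^a/k)\}, & a>1.
\end{cases}
\]

\begin{lemma}\label{lem:inv}
For $K\ge1$ we have $\Lambda(a,Kd)\ge K\Lambda(a,d)$. The solution $d$ of $\Lambda(a,d)=L$ is $\Theta(\mathcal E(a,L))$.
\end{lemma}
\begin{proof}
The first claim holds because $\Lambda(a,d)/d$ is nondecreasing in $d$. For the second, solve for each term of the minimum and take the larger solution. Only $d\ln(1+de^a/k)=L$ needs comment. With $x=de^a/k$ and $y=Le^a/k$ it reads $x\ln(1+x)=y$. Thus $x=\Theta(\sqrt y)$ for $y\le1$ and $x=\Theta(y/\ln(2+y))$ for $y\ge1$. In both cases $x=\Theta(\sqrt y+y/\ln(2+y))$.
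\end{proof}

We often use $\ln(1+x/K)\ge\ln(1+x)/K$ for $K\ge1$ and $x\ge0$. We also use the Paley--Zygmund inequality: $\Pr[X\ge\E X/2]\ge(\E X)^2/(4\E X^2)$ for $X\ge0$. It yields an anti-concentration bound that covers both Gaussian and Poisson tails.

\begin{lemma}\label{lem:anti}
Let $Y$ be a sum of independent Bernoulli variables $Y_i$ with variances $V_i$. Let $v>0$, let $r\ge1$ be an integer, and suppose $\sum_i\min\{V_i,v\}\ge2rv$. Then for every real $y$,
\[
\Pr\Big[|Y-y|\ge\tfrac r2\max\{1,\sqrt v\}\Big]\ge\big(\min\{1,v\}/28\big)^r .
\]
\end{lemma}
\begin{proof}
Greedily form $r$ groups of indices, each with $\sum\min\{V_i,v\}\in[v,2v)$, and add the unused indices to the last group. Let $Y_i'$ be independent copies of the $Y_i$, with sum $Y'$. For a group of total variance $s\ge v$, let $X=\sum(Y_i-Y_i')$ over the group. Then $\E X^2=2s$ and $\E X^4\le2s+12s^2$, so
\[
\Pr[X^2\ge s]\ge\frac{s}{2+12s}\ge\frac{\min\{1,v\}}{14}.
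\]
As $X$ is symmetric and integral, $X\ge\max\{1,\sqrt v\}$ with probability at least $p=\min\{1,v\}/28$. By independence and symmetry, $|Y-Y'|\ge r\max\{1,\sqrt v\}$ with probability at least $2p^r$. In that event $Y$ or $Y'$ is at least half this far from $y$.
\end{proof}

\section{One-shot Frequency Estimation}
Section~\ref{sec:sketch} constructs the sketch of a single party. Section~\ref{sec:protocol} combines the sketches, and Section~\ref{sec:lower} proves the matching lower bound.

\subsection{The Round-Robin Sketch}\label{sec:sketch}
A count sketch~\cite{CCF} resists collisions by writing every item to many counters, which raises its sensitivity. We instead deal the copies of an item to the counters one at a time, in a random cyclic order. Each copy then touches one counter, and a frequent item is spread too thinly to damage any other estimate.

Consider one party with $n$ items and counts $x_j$. The parameters are an integer $\tau\ge1$ and a real $\alpha\ge e^{10}$. There are $m=\lceil\alpha\rceil\lceil n/\tau\rceil$ counters, indexed by $\mathbb Z_m$, with unit vectors $\mathbf e_l$. For each item $j$, the public randomness provides a uniform sign $g_j$ and a uniform permutation $\sigma_j$ of $\mathbb Z_m$, all independent. They define a path $\gamma_j:\mathbb Z\to\mathbb Z^m$ by
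\[
\gamma_j(0)=\mathbf 0,\qquad \gamma_j(z)-\gamma_j(z-1)=g_j\,\mathbf e_{\sigma_j(z\bmod m)}\quad(z\in\mathbb Z).
\]
The path is infinite in both directions, and $\|\gamma_j(z)-\gamma_j(z')\|_1=|z-z'|$.

\paragraph{Algorithm on Each Party.} Using independent private coins, round each $x_j/\tau$ up or down to an integer $z_j$ with $\E z_j=x_j/\tau$. Draw $\eta\in\mathbb Z^m$ with independent $\mathrm{Geom}(\alpha)$ coordinates, and send
\[
\mathbf C=\sum_j\gamma_j(z_j)+\eta .
\]

\paragraph{Privacy Guarantee.} Fix the public randomness and an output. Changing one $z_j$ by $1$ changes the probability of this output by a factor of at most $\alpha$. Now change $x_j$ by $1$, and condition on the rounding of the other items. Since $\tau$ is an integer, the old and new values of $x_j/\tau$ lie in a common interval $[z,z+1]$ with $z\in\mathbb Z$. On this interval, the output probability interpolates linearly between two values within a factor $\alpha$ of each other. A move of length $1/\tau$ therefore changes it by a factor of at most $1+(\alpha-1)/\tau$. Replacing an item makes two such moves, so the privacy parameter is at most
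\begin{equation}\label{eq:priv}
2\ln\big(1+(\alpha-1)/\tau\big).
\end{equation}

\paragraph{Communication.} Split the counters into $\lceil n/\tau\rceil$ segments of length $\lceil\alpha\rceil$, and write $\mathbf C$ as a sum of $\|\mathbf C\|_1$ signed unit vectors. List these segment by segment. Each takes a continuation bit, a sign and a position within its segment, and one more bit closes each segment. We have $\E\|\mathbf C\|_1\le n/\tau+3m/\alpha=O(\lceil n/\tau\rceil)$. The expected length is thus $O(\lceil n/\tau\rceil\ln\alpha)$ bits.

\paragraph{Algorithm on Aggregator.} Given $j$, choose $\hat z_j$ uniformly among the integers $z$ that minimize $\|\mathbf C-\gamma_j(z)\|_1$, and return $\hat x_j=\tau\hat z_j$. Every minimizer has $|z|\le2\|\mathbf C\|_1$, so the search is finite.

\paragraph{Accuracy.} Fix $j$, and let $Z=\hat z_j-z_j$ be the decoding error.

\begin{lemma}\label{lem:sketch}
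$Z$ is independent of $z_j$ and symmetric about $0$. For every integer $r\ne0$,
\[
\Pr[Z=r]\le(50/\alpha)^{\lceil|r|/2\rceil}.
\]
\end{lemma}
\begin{proof}
Put $W=\mathbf C-\gamma_j(z_j)$ and $\gamma(r)=\gamma_j(z_j+r)-\gamma_j(z_j)$. Then $Z$ is a uniform minimizer of $\|W-\gamma(r)\|_1$, and $W$ is independent of $(z_j,g_j,\sigma_j)$. Condition on $z_j$. The path $\gamma$ is generated by the sign $g_j$ and the permutation $r\mapsto\sigma_j(z_j+r)$. The reflected path $r\mapsto\gamma(-r)$ is generated by the sign $-g_j$ and the permutation $r\mapsto\sigma_j(z_j+1-r)$. Each of these pairs is uniformly distributed, whatever the value of $z_j$. This proves independence and symmetry.

For the tail, condition also on $g_j$ and $\sigma_j$. Let $S$ be the support of $\gamma(r)$, so $|S|\le|r|$, and let $X=\sum_{l\in S}|W_l|$. If $Z=r$, then $\|W-\gamma(r)\|_1\le\|W\|_1$. Cancelling the coordinates outside $S$ gives $|r|-X\le X$, that is, $X\ge\lceil|r|/2\rceil$.

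We bound $\E\kappa^X$ for $\kappa=\alpha/2$. Each noise coordinate has $\E\kappa^{|\eta_l|}\le3$. An item $j'\ne j$ has $z_{j'}\le m$, so it adds $\pm1$ to a uniformly random set of $z_{j'}$ counters. Let $X_{j'}$ be the number of these in $S$. Any $h$ given steps of its path all land in $S$ with probability at most $(|S|/m)^h$. Expanding $\kappa^{X_{j'}}=(1+(\kappa-1))^{X_{j'}}$ over subsets of steps gives
\[
\E[\kappa^{X_{j'}}\mid z_{j'}]\le(1+\psi)^{z_{j'}},\qquad\psi=\kappa|S|/m .
\]
If $x_{j'}/\tau$ has integer part $z$ and fractional part $f$, the average of the right side is $(1+\psi)^z(1+f\psi)\le e^{\psi x_{j'}/\tau}$. Now $X\le\sum_{l\in S}|\eta_l|+\sum_{j'\ne j}X_{j'}$, the terms are independent, and $m\ge\alpha n/\tau$. Hence
\[
\E\kappa^X\le3^{|S|}e^{\psi n/\tau}\le(3\sqrt e)^{|S|}\le5^{|r|}.
\]
Markov's inequality gives $\Pr[Z=r]\le5^{|r|}(2/\alpha)^{\lceil|r|/2\rceil}\le(50/\alpha)^{\lceil|r|/2\rceil}$.
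\end{proof}

In particular $\E Z=0$, so $\hat x_j$ is unbiased. For $|\lambda|\le\frac14\ln\alpha$, the number $\zeta=50e^{2|\lambda|}/\alpha$ is below $1/2$. By symmetry and $\cosh x-1\le x^2e^{|x|}/2$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda Z}\le1+4\sum_{l\ge1}\Big(\frac{50}{\alpha}\Big)^l(\cosh2l\lambda-1)
\le1+8\lambda^2\sum_{l\ge1}l^2\zeta^l
\le\exp\Big(\frac{4800\lambda^2e^{2|\lambda|}}{\alpha}\Big).
\end{equation}
If $\tau=1$, then $\hat x_j-x_j=Z$. In general, $(\hat x_j-x_j)/\tau$ is $Z$ plus the independent rounding error, which contributes a factor of at most $e^{\lambda^2/8}$ by Hoeffding's lemma. For $\alpha=e^{10}$ this gives
\begin{equation}\label{eq:mgf2}
\E e^{\lambda(\hat x_j-x_j)/\tau}\le e^{2\lambda^2}\qquad(|\lambda|\le1).
\end{equation}

\paragraph{Comparison to ALP.} Hashing a unary code, and gaining privacy by scaling and random rounding, are ideas of Aum\"uller, Lebeda and Pagh~\cite{ALP}. Their collisions only push an estimate upward, and their code has endpoints. Both features cause bias. Our code is signed and has no endpoints, so it looks the same in both directions from every codeword. This makes the bias exactly zero, even for a sketch of constant expected length.

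\subsection{The Protocol}\label{sec:protocol}
As in~\cite{HQYC}, the parties build independent sketches, and the aggregator decodes each one separately and returns $\tilde y_j=\sum_i\hat x_{i,j}$. With $a=\min\{\eps/2,B/N\}$, all parties use
\[
(\tau,\alpha)=(\lceil e^{10}/a\rceil,\ e^{10})\ \text{ if }a<10,\qquad
(\tau,\alpha)=(1,\ e^a)\ \text{ if }a\ge10 .
\]

\paragraph{Privacy Guarantee.} In both cases \eqref{eq:priv} is at most $2a\le\eps$.

\paragraph{Communication.} In both cases the total is $O(k+aN)=O(B)$ bits.

\paragraph{Accuracy.} Let $d>0$. If $a<10$, apply \eqref{eq:mgf2} with $\lambda=\min\{1,d/(4k\tau)\}$ to get
\[
\Pr[|\tilde y_j-y_j|\ge d]\le2e^{-\lambda d/\tau+2k\lambda^2}\le2e^{-\lambda d/(2\tau)}.
\]
Since $\tau=\Theta(1/a)$, the exponent is $\Omega(\min\{ad,a^2d^2/k\})$. This is $\Omega(\Lambda(a,d))$, also for $1<a<10$.

If $a\ge10$, apply \eqref{eq:mgf} with $\lambda=\min\{\frac a4,\frac13\ln(1+\frac{de^a}{9600k})\}$. Then $\lambda e^{2\lambda}\le e^{3\lambda}-1\le de^a/(9600k)$, so
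\[
\Pr[|\tilde y_j-y_j|\ge d]\le2\exp\big(-\lambda d+4800ke^{-a}\lambda^2e^{2\lambda}\big)\le2e^{-\lambda d/2}.
\]
Again $\lambda d=\Omega(\Lambda(a,d))$. We have proved the following.

\begin{theorem}\label{thm:upper}
For $\eps>0$ and $B\ge k$, the protocol above is $\eps$-MDP and sends $O(B)$ bits. Its estimates are unbiased integers, and for every $j$ and $d>0$,
\[
\Pr[|\tilde y_j-y_j|\ge d]\le2\exp\big(-\Omega(\Lambda(a,d))\big).
\]
\end{theorem}

By Lemma~\ref{lem:inv}, this gives part 1 of Theorem~\ref{thm:main}.

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. Let $0<\eps\le\infty$, $B\ge k$ and $a=\min\{\eps/2,B/N\}$. Let $n_i=n$ for all $i$, let $u\ge10N/\beta$, and let $d$ be an integer with $1\le d\le c_0N$. Suppose an $\eps$-MDP blackboard protocol sends at most $B/40$ bits and has $\Pr[|\tilde y_j-y_j|\ge d]\le\beta$ for all inputs and all $j$. Then $L=O(1+\Lambda(a,d))$.
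\end{theorem}

Step 1 of the proof uses group privacy and an information form of the space bound for approximate membership~\cite{Carter}. Applying anti-concentration given the transcript follows~\cite{CSS12,WZ}, the direct sum follows~\cite{BJKS}, and planting a random item follows~\cite{BS}. The key point for large $\eps$ is in Step 4: a transcript can reveal an unexpected item only if it leaves the count of a frequent item uncertain.

\begin{proof}
We may assume $L\ge20$. Unspecified positions in the inputs below hold a fixed dummy item.

\medskip\noindent\textbf{Step 1: $L=O(1+ad)$.}
Suppose $a=\eps/2$. Take two inputs that differ in $2d$ items, with $y_j=0$ and $y_j=2d$. The event $\tilde y_j<d$ gives $1-\beta\le e^{2d\eps}\beta$, as required.

Suppose $a=B/N$. Fix $M=\lfloor N/(2d)\rfloor$ disjoint groups of $2d$ input positions, and $M$ disjoint sets of $\lceil1/\beta\rceil$ items. Fill group $l$ with copies of an independent uniform item $J_l$ from set $l$. The event $\tilde y_{J_l}\ge d$ has probability at least $1-\beta$. If the query $J_l$ is replaced by an independent copy, it has probability at most $2\beta$. By data processing,
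\[
I(J_l;\Pi)\ge(1-\beta)\ln\frac1{2\beta}-\ln2 .
\]
Summing over $l$ and using (T3) gives $L=O(1+B/M)=O(1+ad)$.

\medskip\noindent\textbf{Step 2: few parties.}
Define
\[
\tau=\min\{n,\max\{1,\lfloor1/a\rfloor\}\},\qquad t=\max\{1,d/\tau\},\qquad D=\lceil4e^{a/2}\rceil .
\]
Let $A$ be a sufficiently large absolute constant, and set $c_0=1/(8A)$. Suppose that $k<ADt$.

If $a>1$, then $t=d$ and $de^a/k\ge e^{a/2}/(5A)$. Thus $\Lambda(a,d)\ge ad/(10A)$.

If $a\le1$, then $D\le7$, so $k<7A\max\{1,d/n,2ad\}$. Since $7Ad/n<k$, in fact $k<7A\max\{1,2ad\}$. Thus either $ad<1$ or $\Lambda(a,d)\ge ad/(14A)$.

In all these cases Step 1 proves the theorem. From now on we assume
\begin{equation}\label{eq:many}
k\ge ADt .
\end{equation}
By Step 1, it remains to bound $L$ using the second term of the minimum that defines $\Lambda$.

\medskip\noindent\textbf{Step 3: many parties, $a=B/N$.}
Fix $M=\lfloor n/\tau\rfloor$ disjoint sets of $D$ items. They fit in the domain because $D\le k$. For every $l\in[M]$, party $i$ receives $\tau$ copies of an independent uniform item $J_{i,l}$ from set $l$. By (T3), some $l$ has
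\[
\sum_iI(J_{i,l};\Pi)\le\frac{B}{40M}\le\frac{ka\tau}{20}\le\frac{k\max\{1,a\}}{20}\le\frac{k\ln D}{10}.
\]
Fix this $l$, and let $\rho_i$ be the law of $J_{i,l}$ given $\Pi$. By Fano's inequality, the conditional entropy of $J_{i,l}$ is at most $\ln2+\E[1-\max_j\rho_i(j)]\ln D$. As $D\ge4$, it follows that $\sum_i\E[1-\max_j\rho_i(j)]\ge0.4k$.

Let $j$ be an independent uniform item of set $l$, and put $Y=y_j/\tau$ and $\mu=k/D$. By \eqref{eq:many}, $\mu\ge At$. By (T1), given $\Pi$ and $j$, the variable $Y$ is a sum of independent Bernoulli variables with total variance $V=\sum_i\rho_i(j)(1-\rho_i(j))$. Since $\sum_j\rho_i(j)(1-\rho_i(j))\ge1-\max_j\rho_i(j)$, we have $\E V\ge0.4\mu$. Since $V\le\E[Y\mid\Pi,j]$, we have $\E V^2\le\E Y^2\le2\mu^2$. The Paley--Zygmund inequality gives $\Pr[V\ge\mu/5]\ge1/50$.

On this event apply Lemma~\ref{lem:anti} with $r=\lceil40t^2/\mu\rceil$, $v=\mu/(10r)$ and $y=\tilde y_j/\tau$. Here $r\le\mu/A+40\mu/A^2\le\mu/10$. So $v\ge1$, and the hypothesis of the lemma is just $V\ge\mu/5$. Moreover $\frac r2\sqrt v\ge t\ge d/\tau$. Therefore $\beta\ge28^{-r}/50$, and
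\[
L=O(1+t^2D/k).
\]
If $a\le1$, then $B\ge k$ gives $\tau=\lfloor1/a\rfloor$. Hence $t\le\max\{1,2ad\}$ and $L=O(1+a^2d^2/k)$. If $a>1$, then $t=d$ and $dD/k\le\min\{1,5de^a/k\}$. Hence $L=O(1+d\ln(1+de^a/k))$.

\medskip\noindent\textbf{Step 4: many parties, $a=\eps/2$.}
Party $i$ now holds $\tau$ copies of one item $J_i\in\{0,1,\dots,U\}$, where $U=10k$. Write $Y_j=y_j/\tau$ and $\tilde Y_j=\tilde y_j/\tau$, so that $\Pr[|\tilde Y_j-Y_j|\ge t]\le\beta$. Put
\[
\theta=320t/k,\qquad \ell=\min\{L,20t\}\ge20 .
\]
By \eqref{eq:many} we have $\theta\le1/40$. Under the distribution $P$, the $J_i$ are independent, equal to $0$ with probability $1/2$, and otherwise uniform in $[U]$. For $j\in[U]$, obtain $P_j$ from $P$ by independently replacing each nonzero $J_i$ by $j$ with probability $\theta$. Below, $j$ is uniform in $[U]$, and $\E_j$ averages over it.

Under $P$ we have $Y_j=0$ with probability at least $0.95$. Under $P_j$ the variable $Y_j$ is binomial with mean at least $160t$, so $Y_j<2t$ has probability at most $e^{-20t}$ by the Chernoff bound. Consequently
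\begin{equation}\label{eq:test}
\E_jP[\tilde Y_j<t]\ge0.9,\qquad \E_jP_j[\tilde Y_j<t]\le2e^{-\ell}.
\end{equation}

For a fixed transcript, let $q_i(j)$ be the factor in (T1) when $J_i=j$, and let $\bar q_i=\E_jq_i(j)$. The likelihood ratio of the transcript under $P_j$ and $P$ is
\[
R_j=\prod_i\big(1+\theta f_i(j)\big),\qquad f_i(j)=\frac{q_i(j)-\bar q_i}{q_i(0)+\bar q_i}.
\]
We have $f_i\ge-1$ and $\E_jf_i(j)=0$. Using $-\ln(1-\theta)\le2\theta$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$, we obtain
\[
\E_j[-\ln R_j]\le K:=\sum_i\min\{2\theta,\ \theta^2\E_jf_i(j)^2\}.
\]
We claim that
\begin{equation}\label{eq:K}
P[K>\ell/10]\ge1/2 .
\end{equation}
Otherwise the event $G=\{K\le\ell/10\}$ has $P(G)\ge1/2$. The function $\phi(R)=R-1-\ln R$ is nonnegative, and $\E_j\E_P[\mathbf 1_G\phi(R_j)]\le1+\ell/10$. By Markov's inequality and \eqref{eq:test}, the three events
\[
G,\qquad \phi(R_j)\le5+\ell/2,\qquad \tilde Y_j<t
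\]
hold together with probability at least $0.5-0.2-0.1=0.2$ over $P$ and $j$. When they do, $R_j\ge e^{-6-\ell/2}$. Changing measure to $P_j$ gives $2e^{-\ell}\ge0.2e^{-6-\ell/2}$, which is false for $\ell\ge20$. This proves \eqref{eq:K}.

\emph{Case $a\le1$.} Here $a\tau\le1$, and (T2) gives $|f_i|\le e^{2a\tau}-1\le8a\tau$. By \eqref{eq:K},
\[
\ell\le640k\theta^2a^2\tau^2=640\cdot320^2\,(a\tau t)^2/k .
\]
For large $A$, the right side is below $20t$ by \eqref{eq:many}. So $\ell=L$. As $a\tau t\le\max\{1,ad\}$, we get $L=O(1+a^2d^2/k)$.

\emph{Case $a>1$.} Here $\tau=1$ and $t=d$. Under $P$ and given the transcript, the indicators of $J_i=0$ are independent, with variances $V_i=q_i(0)\bar q_i/(q_i(0)+\bar q_i)^2$. By (T2), $q_i(j)\le e^\eps q_i(0)$. Therefore
\[
\E_jf_i(j)^2\le\frac{\E_jq_i(j)^2}{(q_i(0)+\bar q_i)^2}\le e^\eps V_i .
\]
Set $v=1/(20\theta^2e^\eps)$. Since $2\theta\le1/20$, we have $K\le\frac1{20v}\sum_i\min\{V_i,v\}$. By \eqref{eq:K}, $\sum_i\min\{V_i,v\}\ge2\ell v$ with probability at least $1/2$.

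Let $r=\lceil2d/\max\{1,\sqrt v\}\rceil\le2d$. If $r>\ell$, then $\ell<20t$, and so $L=\ell<r$. If $r\le\ell$, then Lemma~\ref{lem:anti}, applied to the count of item $0$, gives $\beta\ge\frac12(\min\{1,v\}/28)^r$. Either way,
\[
L\le\ln2+r\ln\frac{28}{\min\{1,v\}}.
\]
Let $x=de^a/k$, so that $1/\sqrt v=320\sqrt{20}\,x$. If $v\ge1$, then $x\le1$ and the bound is $O(1+dx)$. If $v<1$, then $x=\Omega(1)$ and the bound is $O(d\ln(2+x))$. Both are $O(1+d\ln(1+x))$.
\end{proof}

To deduce part 2 of Theorem~\ref{thm:main}, let $d=\lfloor c\min\{N,\mathcal E(a,L)\}\rfloor$. The claim is trivial if $d=0$. Otherwise Lemma~\ref{lem:inv} gives $\Lambda(a,d)=O(cL)$ for small $c$. If the claim failed, Theorem~\ref{thm:lower} would give $L=O(1+cL)$. Since $L\ge\ln(1/c)$, this is impossible when $c$ is small enough.

\section{Streaming Protocols}
We use the synchronous model of~\cite{HQYC}, with $\eps\le1$. Taking $w=n$ gives the full-stream problem. Silence is free, and every message costs at least one word of $\Theta(\log(kn))$ bits. For the lower bound, a time step may contain many rounds of blackboard messages, and it ends after a round in which nobody speaks.

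\subsection{Sliding-Window Protocol}
We use dyadic blocks of time steps, as in~\cite{DNPR,CSS11}. Huang et al.\ sketch the long blocks and cover the remaining steps by sampling single items, paying noise $1/\eps$ for each sampled item. We sample whole blocks at every short scale, so that the items of a block share this noise.

Let $c_1$ be a small absolute constant, and set
\[
H=\lfloor\log_2w\rfloor+1,\qquad \tau_0=\lceil2e^{10}H/\eps\rceil,\qquad b=\Big\lfloor\frac{c_1\Delta}{L\sqrt{kH}}\Big\rfloor .
\]
Assume that $\Delta$ is large enough that $b\ge\tau_0$. Let $h_0$ be the largest power of two not exceeding $\max\{1,\Delta/(4k)\}$. For each power of two $h$ with $h_0\le h\le w$, divide time into aligned blocks of $h$ steps, and put
\[
\tau_h=\min\{b,\max\{h,\tau_0\}\},\qquad p_h=(\tau_h/b)^2 .
\]

\paragraph{Algorithm on Each Party.} When a block of length $h$ ends, select it with probability $p_h$. If it is selected, send a round-robin sketch of its items with $\tau=\tau_h$ and $\alpha=e^{10}$. All selections and sketches are independent.

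\paragraph{Algorithm on Aggregator.} Partition the window into maximal dyadic blocks, of which there are at most two of each length. Ignore those shorter than $h_0$. Return the sum of $\hat x/p_h$ over all sketches received for the other blocks, where $\hat x$ is the sketch's estimate for the queried item.

\paragraph{Privacy Guarantee.} The selections do not depend on the data. An item enters at most $H$ sketches, and by \eqref{eq:priv} each has privacy parameter at most $2e^{10}/\tau_0\le\eps/H$.

\paragraph{Communication.} A length $h\ge b$ costs $O(nk/b)$ words. For $h<b$, each sketch has constant expected size, so the cost is $O(nkp_h/h)=O(nk(h+\tau_0^2/h)/b^2)$. The sum over all lengths is
\[
O\Big(\frac{nkH}{b}+\frac{nk\tau_0^2}{b^2h_0}\Big)=O(L^2H^3Q).
\]

\paragraph{Accuracy.} The ignored blocks contain at most $2(h_0-1)k<\Delta/2$ items. The remaining error is a sum of at most $2kH$ independent terms $T=\xi\hat x/p_h-x$. Here $x$ is one party's count in one block, and $\xi$ indicates selection. We claim that
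\[
\E e^{\lambda T}\le e^{O(\lambda^2b^2)}\qquad\text{for }|\lambda|\le\tau_h/b^2 .
\]
If $\tau_h=b$, this is \eqref{eq:mgf2}. Otherwise $x\le h\le\tau_h$. With $\nu=\lambda\tau_h/p_h\in[-1,1]$, inequality \eqref{eq:mgf2} gives
\[
\E e^{\lambda\xi\hat x/p_h}\le1-p_h+p_he^{\nu x/\tau_h+2\nu^2}\le1+\lambda x+O(p_h\nu^2).
\]
Since $p_h\nu^2=\lambda^2b^2$, the claim follows.

We have $\tau_h\ge\min\{b,h_0\}$ and $h_0\ge\Delta/(8k)$. So for small $c_1$, the value $\lambda=8L/\Delta$ is allowed for every term. The probability that the sum has absolute value at least $\Delta/2$ is then at most $2\exp(-4L+O(c_1^2))\le\beta$.

\begin{theorem}\label{thm:stream}
Let $\eps\le1$, and let $\Delta$ be at least a sufficiently large constant times $LH^{3/2}\sqrt k/\eps$. The one-way protocol above is $\eps$-MDP. For every time step and item, its error is less than $\Delta$ with probability at least $1-\beta$. It sends $O(L^2H^3Q)$ words, with $Q$ as in \eqref{eq:Q}.
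\end{theorem}

\subsection{A Lower Bound}
The second term of $Q$ arises because a burst can occur at any moment. The aggregator must keep hearing from many parties even when nothing happens. Without privacy, silence would tell it that there is no burst. We show that a private party who rarely speaks also conveys little by silence. The divergence calculation is in the style of~\cite{DJW}.

\begin{theorem}\label{thm:streamlower}
There are absolute constants $\beta_0,c_2>0$ such that the following holds. Let $\eps\le1$, $\sqrt k\le\Delta\le c_2w\sqrt k$ and $u\ge10kw/\beta_0$. Suppose an $\eps$-MDP blackboard protocol has error less than $\Delta$ with probability at least $1-\beta_0$, for every input, time step and item. Then it sends $\Omega(Q/\log(kn))$ words.
\end{theorem}

\begin{proof}
We treat the two terms of $Q$ separately.

\medskip\noindent\textbf{The first term.}
Let $d=\lceil\Delta\rceil$ and $B=wk^{3/2}/d$. For small $c_2$ we have $d\le c_0kw$ and $B\ge k/(2c_2)\ge k$. Consider the one-shot problem with $w$ items per party and $\eps=\infty$. Then $a=\sqrt k/d\le1$ and $\Lambda(a,d)\le1$. For small $\beta_0$, Theorem~\ref{thm:lower} shows that $B/40$ bits do not suffice.

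Divide time into $\lfloor n/w\rfloor$ disjoint windows, and choose their inputs in order. Given the earlier input, and with all coins made public, the execution during the next window solves this one-shot problem and satisfies (T1). Suppose it sends at most $W$ words in expectation on every input. Its messages, labeled by sender, step and a new-round flag, have a prefix-free encoding of $O(1+W\log(kn))$ expected bits. So (T3) holds with this quantity, which must therefore exceed $B/40$. For small $c_2$ this forces $W=\Omega(B/\log(kn))$. Fix an input with this cost and continue to the next window. The total is $\Omega(nk^{3/2}/(\Delta\log(kn)))$.

\medskip\noindent\textbf{The second term.}
Let $h=\lceil8\Delta/k\rceil\le w$. The second term of $Q$ is $\Theta(nk^2/(\eps^2\Delta^2h))$. If $h\eps>1/2$, this is $O(nk^2h/\Delta^2)$, which is dominated by the first term because $h\le9\Delta/\sqrt k$. So assume $h\eps\le1/2$.

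Let $P_0$ describe the execution on the input that contains only a dummy item. Fix a block of $h$ steps and another item $j$, and let $\Pi$ be the transcript up to the end of the block. Let $s_i$ be the probability under $P_0$ that party $i$ speaks during the block. Let $1+f_i(\Pi)$ be the likelihood ratio, relative to $P_0$, when party $i$ alone receives $j$ throughout the block. Then $\E_0f_i=0$, and $|f_i|\le\delta:=e^{h\eps}-1\le2h\eps$ by (T2). We claim that
\begin{equation}\label{eq:silence}
\E_0f_i^2\le2\delta^2s_i .
\end{equation}
Condition on the transcript before the block and on all coins except the private coins of party $i$. These have the same law under both inputs. By the product form, the conditional likelihood ratio is still $1+f_i$, so $f_i$ has conditional mean zero. Let $s$ be the conditional probability under $P_0$ that $i$ speaks during the block. The transcripts in which it speaks contribute at most $\delta^2s$ to the second moment. There is at most one transcript in which it stays silent, since everyone else is now deterministic. As the mean is zero, the probability of that transcript times its value of $|f_i|$ is at most $\delta s$. So it also contributes at most $\delta^2s$. Averaging proves \eqref{eq:silence}.

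Now let each party independently receive $j$ throughout the block with probability $\theta=4\Delta/(hk)\le1/2$. Call the resulting law of the transcript $P_\theta$. By (T1), its likelihood ratio is $\prod_i(1+\theta f_i)$. Hence
\[
\mathrm{KL}(P_0\,\|\,P_\theta)=\sum_i\E_0[-\ln(1+\theta f_i)]\le\theta^2\sum_i\E_0f_i^2\le\frac{128\eps^2\Delta^2}{k^2}\sum_is_i .
\]
The number of parties that receive $j$ is binomial with mean $4\Delta/h\ge1/4$. By the Paley--Zygmund inequality, the count of $j$ in the window is at least $2\Delta$ with probability at least $1/20$. So the estimate is at least $\Delta$ with probability at least $1/20-\beta_0$ under $P_\theta$, and at most $\beta_0$ under $P_0$. For $\beta_0\le1/100$, Pinsker's inequality shows that the divergence is $\Omega(1)$. Thus $\sum_is_i=\Omega(k^2/(\eps^2\Delta^2))$.

This holds for each of $\lfloor n/h\rfloor$ disjoint blocks, always on the same all-dummy input. On that input the expected number of messages is therefore $\Omega(nk^2/(\eps^2\Delta^2h))$.
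\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ALP} M.~Aum\"uller, C.~J.~Lebeda, and R.~Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. In \emph{CCS}, 2021.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S.~Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem{BS} R.~Bassily and A.~Smith. Local, private, efficient protocols for succinct histograms. In \emph{STOC}, 2015.

\bibitem{BNO} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.

\bibitem{BNS} M.~Bun, J.~Nelson, and U.~Stemmer. Heavy hitters and the structure of local privacy. In \emph{PODS}, 2018.

\bibitem{CG} C.~L.~Canonne and A.~Gentle. Locally private histograms in all privacy regimes. In \emph{ITCS}, 2025. arXiv:2408.04888.

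\bibitem{Carter} L.~Carter, R.~Floyd, J.~Gill, G.~Markowsky, and M.~Wegman. Exact and approximate membership testers. In \emph{STOC}, 1978.

\bibitem{CSS11} T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 14(3), 2011.

\bibitem{CSS12} T.-H.~H.~Chan, E.~Shi, and D.~Song. Optimal lower bound for differentially private multi-party aggregation. In \emph{ESA}, 2012.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{DJW} J.~C.~Duchi, M.~I.~Jordan, and M.~J.~Wainwright. Local privacy and statistical minimax rates. In \emph{FOCS}, 2013.

\bibitem{DNPR} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.

\bibitem{EMM} A.~Epasto, J.~Mao, A.~Mu\~noz Medina, V.~Mirrokni, S.~Vassilvitskii, and P.~Zhong. Differentially private continual releases of streaming frequency moment estimations. In \emph{ITCS}, 2023.

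\bibitem{FNNT} V.~Feldman, J.~Nelson, H.~Nguyen, and K.~Talwar. Private frequency estimation via projective geometry. In \emph{ICML}, 2022.

\bibitem{HY} Zengfeng Huang and K.~Yi. The communication complexity of distributed epsilon-approximations. \emph{SIAM J. Comput.}, 46(4), 2017.

\bibitem{HQYC} Ziyue Huang, Y.~Qiu, K.~Yi, and G.~Cormode. Frequency estimation under multiparty differential privacy: One-shot and streaming. arXiv:2104.01808, 2021.

\bibitem{GRS} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem{LT} C.~J.~Lebeda and J.~T\v{e}tek. Better differentially private approximate histograms and heavy hitters using the Misra--Gries sketch. In \emph{PODS}, 2023.

\bibitem{PT} R.~Pagh and M.~Thorup. Improved utility analysis of private CountSketch. In \emph{NeurIPS}, 2022.

\bibitem{Pan} M.~Pan. Improving count-mean sketch as the leading locally differentially private frequency estimator for large dictionaries. In \emph{CSF}, 2025.

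\bibitem{WZ} D.~P.~Woodruff and Q.~Zhang. Tight bounds for distributed functional monitoring. In \emph{STOC}, 2012.

\bibitem{ZWCFS} M.~Zhou, T.~Wang, T.-H.~H.~Chan, G.~Fanti, and E.~Shi. Locally differentially private sparse vector aggregation. In \emph{IEEE Symposium on Security and Privacy}, 2022.

\end{thebibliography}
\end{document}
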